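# One-Sided Self-Adaptive Penalties without a Safeguard: Termination and Exponential Complexity of the Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yang, and Wang adjust the penalty parameter of the alternating direction method by comparing two parts of the error, and they prove convergence when the relative changes are summable. One of their strategies only increases the penalty, and another only decreases it. We ask what these two strategies do when summability is dropped. We consider solvable monotone variational inequalities, with exact subproblem solutions and unit relaxation factor. Both strategies still stop at every tolerance $\epsilon$, for arbitrary adjustment factors, although the iterates can be unbounded. For a constant factor and a start within unit distance of a solution, the worst-case number of iterations of the decreasing strategy is $\exp(\epsilon^{-1+o(1)})$. The same holds for the increasing strategy when the first constraint matrix has full column rank, with fixed bounds on its singular values. Without the rank assumption, its worst case is $\exp(\Theta(\epsilon^{-2}))$. The lower bounds come from linear programs that depend on $\epsilon$ and have at most eight variables.

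**Key Words.** Monotone variational inequalities, alternating direction method, residual balancing, unbounded penalty parameters, iteration complexity.

## 1. Introduction

Let $\mathscr X\subset\mathscr R^{n_1}$ and $\mathscr Y\subset\mathscr R^{n_2}$ be closed convex sets, and let $f$ and $g$ be continuous monotone operators on them. The variables are coupled by a constraint $Ax+By=b$ in $\mathscr R^{n_3}$, with multiplier $\lambda$. We seek $w^*\in\mathscr W=\mathscr X\times\mathscr Y\times\mathscr R^{n_3}$ such that

$$(w-w^*)^TQ(w^*)\ge0,\qquad\forall w\in\mathscr W,\tag{1}$$

where

$$w=\begin{bmatrix}x\\y\\\lambda\end{bmatrix},\qquad Q(w)=\begin{bmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{bmatrix}.$$

The alternating direction method (Refs. 1–2) solves (1) through one subproblem in $x$ and one in $y$ per iteration. Its speed is sensitive to a penalty parameter $\beta$. He, Yang, and Wang (Ref. 3) proposed to multiply or divide $\beta$ by $1+\tau_k$ whenever the constraint error and the error in the $x$-inequality are far apart. This technique is now called residual balancing (Refs. 4–5). Their Strategy S1 makes only the increases, Strategy S2 makes only the decreases, and Strategy S3 makes both. All three carry the safeguard

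$$\sum_k\tau_k<\infty,\tag{2}$$

which the experiments of Ref. 3 enforce by freezing the penalty after 50 iterations.

The convergence results known to us keep some restriction of this kind. Decreasing penalties are bounded away from zero in Refs. 6–8, and the changes are summable in Refs. 9–10. Ref. 11 relaxes summability, but assumes bounded iterates and keeps the penalty in a fixed interval. For related increasing rules, Refs. 12–13 impose a growth restriction or a cap. For arbitrary increasing penalties, the estimates of Refs. 3 and 6 show that the constraint error tends to zero. They control the rest of the error only when the penalty is bounded.

A restriction is certainly needed for a prescribed sequence, since a geometrically growing penalty can stall the iterates away from every solution. Strategies S1 and S2, however, move the penalty only when a test allows it. This suggests the following question. *Is the test by itself enough to protect a one-sided strategy, and at what cost?*

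We show that the test is enough for termination and that the cost is exponential. Table 1 gives the bounds for $\tau_k\equiv\tau$. By comparison, $O(\epsilon^{-2})$ iterations suffice under (2).

Table 1. Worst-case order of both the number of penalty changes and the *logarithm* of the number of iterations. The relaxation factor is 1 and the initial distance is at most 1.

| Strategy | Assumption on $A$ | Lower bound | Upper bound |
|---|---|---|---|
| S2 | bounded norm | $\epsilon^{-1}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| S1 | full column rank, singular values bounded above and below | $\epsilon^{-1}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| S1 | bounded norm | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

Termination and the upper bound $\epsilon^{-2}$ follow quickly from the classical estimates. The main work is the upper bound in the first two rows. It rests on a new inequality, valid for every monotone penalty sequence, which limits how fast a residual vector can turn.

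Section 2 describes the method. Section 3 proves the upper bounds. Section 4 treats arbitrary $\{\tau_k\}$ and identifies the variables that converge when the solution set is bounded. Section 5 constructs the examples.

We write $\langle u,v\rangle=u^Tv$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_\Omega$ is the projection on $\Omega$.

## 2. Alternating Direction Method with One-Sided Penalty Adjustment

The solutions of (1) are the zeros of

$$e(w)=w-P_{\mathscr W}[w-Q(w)].$$

Its three blocks are denoted by $e_x,e_y,e_\lambda$. In particular,

$$e_x(w)=x-P_{\mathscr X}[x-f(x)+A^T\lambda],\qquad e_\lambda(w)=Ax+By-b.$$

Throughout, the relaxation factor is $\gamma=1$. This is the value for which Ref. 3 derives and tests its strategies.

**Step 0.** Choose $\epsilon>0$, $\mu\in(0,1)$, $\beta_1>0$, numbers $\tau_k\ge0$, and a start $y^0\in\mathscr Y$, $\lambda^0$. Set $k=1$.

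**Step 1.** Compute $x^k\in\mathscr X$ with

$$\langle x'-x^k,\ f(x^k)-A^T[\lambda^{k-1}-\beta_k(Ax^k+By^{k-1}-b)]\rangle\ge0,\quad\forall x'\in\mathscr X.\tag{3}$$

**Step 2.** Compute $y^k\in\mathscr Y$ with

$$\langle y'-y^k,\ g(y^k)-B^T[\lambda^{k-1}-\beta_k(Ax^k+By^k-b)]\rangle\ge0,\quad\forall y'\in\mathscr Y.\tag{4}$$

**Step 3.** Put $\lambda^k=\lambda^{k-1}-\beta_k(Ax^k+By^k-b)$. Stop if $\|e(w^k)\|_\infty<\epsilon$.

**Step 4.** Obtain $\beta_{k+1}$ from the chosen strategy below, increase $k$ by one, and return to Step 1.

*Strategy S1.* If $\|e_x(w^k)\|<\mu\|e_\lambda(w^k)\|$, then $\beta_{k+1}=(1+\tau_k)\beta_k$. Otherwise, $\beta_{k+1}=\beta_k$.

*Strategy S2.* If $\|e_\lambda(w^k)\|<\mu\|e_x(w^k)\|$, then $\beta_{k+1}=\beta_k/(1+\tau_k)$. Otherwise, $\beta_{k+1}=\beta_k$.

We keep the two basic assumptions of Ref. 3, but we do not assume (2).

**Assumption A1.** Problem (1) has a nonempty solution set $\mathscr W^*$.

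**Assumption A2.** Subproblems (3) and (4) have solutions, and these are computed exactly.

In the analysis, we let the iteration run forever. We call $k$ a *change index* if $\beta_{k+1}\ne\beta_k$, and we put

$$K(\epsilon)=\inf\{k\ge1:\|e(w^k)\|_\infty<\epsilon\},$$

$$N(\epsilon)=\text{the number of change indices }k<K(\epsilon).$$

The projection forms of (3)–(4) and the nonexpansiveness of $P_{\mathscr X}$ give

$$e_y(w^k)=0,\qquad\|e_x(w^k)\|\le\beta_k\|A^TB(y^k-y^{k-1})\|.\tag{5}$$

The known primal-dual symmetry of the method (see Ref. 14) allows us to treat both strategies at once. Fix $w^*\in\mathscr W^*$ and define

$$(s_k,\ell_k,\sigma_k)=\begin{cases}\big(B(y^k-y^*),\ \lambda^k-\lambda^*,\ \beta_k\big),&\text{under S1},\\[2pt]\big(\lambda^k-\lambda^*,\ B(y^k-y^*),\ 1/\beta_k\big),&\text{under S2},\end{cases}$$

with $\beta_0=\beta_1$. In both cases, $\{\sigma_k\}$ is nondecreasing. For $k\ge1$, let

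$$r_k=(\ell_{k-1}-\ell_k)/\sigma_k,\quad d_k=s_k-s_{k-1},\quad a_k=r_k-s_k,\quad p_k=\ell_k+\sigma_kd_k.$$

Then the two sets

$$\{(0,0)\}\cup\{(a_k,p_k):k\ge1\},\qquad\{(0,0)\}\cup\{(s_k,\ell_k):k\ge1\}\tag{6}$$

are monotone. That is, $\langle a-a',p-p'\rangle\ge0$ for any two pairs $(a,p)$, $(a',p')$ of the same set.

To see this under S1, note that $r_k=e_\lambda(w^k)$ and $a_k=A(x^k-x^*)$, and that $p_k+\lambda^*$ is the bracket in (3). The claim follows by adding two instances of (3), or (3) and the $x$-part of (1), and using the monotonicity of $f$. The second set is treated in the same way with (4) and $g$. Under S2, we have

$$r_k=-\beta_kB(y^k-y^{k-1}),\qquad d_k=-\beta_ke_\lambda(w^k).$$

Passing from the first definition to the second replaces $(a_k,p_k)$ by $(-p_k,-a_k)$ and $(s_k,\ell_k)$ by $(\ell_k,s_k)$. Both replacements preserve monotonicity.

Finally, put

$$q_k=\ell_k/\sigma_k,\qquad\rho_k=\sigma_k/\sigma_{k+1}\in(0,1],\qquad\delta_k^2=\|r_k\|^2+\|d_k\|^2,\qquad M=1+\|A\|,$$

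so that

$$q_{k+1}=\rho_kq_k-r_{k+1}.\tag{7}$$

From (5) and the tests, we obtain for either strategy

$$\|e(w^k)\|\le M\max\{1,\sigma_k\}\,\delta_k,\qquad\text{for all }k\ge1,\tag{8}$$

$$\|e(w^j)\|\le2M\|r_j\|,\qquad\text{for every change index }j.\tag{9}$$

## 3. Main Theorem

In view of (8), we must estimate how large $\sigma_k$ can become before the method stops. The first two lemmas are versions of known facts: the distance estimate of Refs. 3 and 6, and the monotonicity of the residual (Ref. 15 for a fixed penalty, Ref. 8 for decreasing penalties). We prove them because we need their remainder terms.

**Lemma 3.1.** The sequence $E_k=\|s_k\|^2+\|q_k\|^2$ is nonincreasing. With $D=\sqrt{E_0}$, we have $\|a_k\|\le3D$ for $k\ge1$, and

$$\sum_{k\ge2}\delta_k^2+\sum_{k\ge1}(1-\rho_k^2)\|q_k\|^2\le D^2.\tag{10}$$

**Proof.** Comparing with $(0,0)$ in (6), we get

$$\langle q_k,r_k\rangle+\langle d_k,a_k\rangle=\big(\langle p_k,a_k\rangle+\langle\ell_k,s_k\rangle\big)/\sigma_k\ge0.\tag{11}$$

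Together with (7) and $a_k=r_k-s_k$, this gives

$$E_{k-1}-(1-\rho_{k-1}^2)\|q_{k-1}\|^2=\|s_k-d_k\|^2+\|q_k+r_k\|^2\ge E_k+\|r_k-d_k\|^2.$$

For $k\ge2$, the monotonicity of the second set in (6) yields $\langle r_k,d_k\rangle\le0$, so

$$\delta_k\le\|r_k-d_k\|,\qquad k\ge2.\tag{12}$$

Summation proves (10). Also, $\|r_k\|\le2D$ by (7), and hence $\|a_k\|\le3D$. □

For $k\ge1$, introduce

$$h_k=(r_{k+1}-d_{k+1})-(r_k-\rho_kd_k),\qquad\tilde r_k=r_k+h_k,\qquad\tilde d_k=\rho_kd_k-h_k.$$

By the definitions,

$$p_{k+1}-p_k=-\sigma_{k+1}\tilde r_k,\qquad a_{k+1}-a_k=-\tilde d_k.\tag{13}$$

Consequently, $\varphi_k:=\langle\tilde r_k,\tilde d_k\rangle\ge0$.

**Lemma 3.2.** For $k\ge1$,

$$\delta_k^2-\delta_{k+1}^2\ge\|h_k\|^2+(1-\rho_k^2)\|d_k\|^2+2\varphi_k.\tag{14}$$

**Proof.** Expanding $r_{k+1}-d_{k+1}=h_k+r_k-\rho_kd_k$, we find that

$$\|r_{k+1}-d_{k+1}\|^2+\|h_k\|^2+2\varphi_k=\|r_k\|^2+\rho_k^2\|d_k\|^2.$$

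Now apply (12). □

Inequality (14) restricts the motion of the combination $r_k-d_k$. The next lemma restricts the motion of $r_k$ itself, with a constant that does not depend on the penalties.

**Lemma 3.3.** For $k\ge1$,

$$\|r_{k+1}-r_k\|\le7\sqrt{\delta_k^2-\delta_{k+2}^2}.\tag{15}$$

**Proof.** Write $\omega=\sqrt{\delta_k^2-\delta_{k+2}^2}$, $\rho=\rho_{k+1}$, and $v=\tilde r_{k+1}-\tilde r_k$. By (14), each of

$$\|h_k\|,\qquad\|h_{k+1}\|,\qquad(1-\rho^2)\|d_{k+1}\|$$

is at most $\omega$, and $\varphi_k+\varphi_{k+1}\le\omega^2/2$.

Compare the points with indices $k$ and $k+2$ in the first set of (6). By (13),

$$0\le\langle\rho\tilde r_k+\tilde r_{k+1},\ \tilde d_k+\tilde d_{k+1}\rangle=(1+\rho)(\varphi_k+\varphi_{k+1})-\langle v,\ \rho\tilde d_{k+1}-\tilde d_k\rangle.$$

Therefore,

$$\langle v,\ \rho\tilde d_{k+1}-\tilde d_k\rangle\le\omega^2.\tag{16}$$

On the other hand,

$$\tilde r_k-\tilde d_k=r_{k+1}-d_{k+1}+h_k,$$

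$$\tilde r_{k+1}-\rho\tilde d_{k+1}=r_{k+1}-d_{k+1}+(1-\rho^2)d_{k+1}+(1+\rho)h_{k+1}.$$

Subtraction shows that $\|v-(\rho\tilde d_{k+1}-\tilde d_k)\|\le4\omega$. With (16), we get $\|v\|^2\le\omega^2+4\omega\|v\|$, and thus $\|v\|\le5\omega$. Since $r_{k+1}-r_k=v-h_{k+1}+h_k$, inequality (15) follows. □

Next, we extract a second piece of information from the tests: at a change index, the quantity

$$V_j=\langle q_j,r_j\rangle$$

is almost nonnegative.

**Condition R.** Either Strategy S2 is used, or Strategy S1 is used and $A$ has full column rank. We put $G=3M$ in the first case. In the second case, we put $G=3/\nu$, where $\nu$ is the least singular value of $A$.

**Lemma 3.4.** Under Condition R, every change index $j$ satisfies

$$V_j\ge-\|r_j\|\big(M\|d_j\|+GD/\sigma_j\big).\tag{17}$$

**Proof.** Under S2, the test and (5) give

$$\sigma_j\|d_j\|=\|e_\lambda(w^j)\|\le\|e_x(w^j)\|\le M\|r_j\|.$$

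By (11), $V_j\ge-3D\|d_j\|$, which proves (17).

Under S1, put

$$v=A^T\lambda^j-f(x^j),\qquad\hat x=P_{\mathscr X}(x^j+v),\qquad u=x^j-\hat x=e_x(w^j).$$

Inequality (3) with $x'=\hat x$ and the projection inequality give, respectively,

$$\langle u,\ v+\sigma_jA^Td_j\rangle\ge0,\qquad\langle v+u,\ \hat x-x^*\rangle\ge0.$$

Adding them, we obtain

$$\langle v,x^j-x^*\rangle\ge-\sigma_j\langle u,A^Td_j\rangle-\langle u,x^j-x^*\rangle+\|u\|^2.\tag{18}$$

Moreover, $\langle\ell_j,s_j\rangle\ge0$ and $\langle f(x^j)-A^T\lambda^*,x^j-x^*\rangle\ge0$. Hence,

$$\sigma_jV_j=\langle\ell_j,a_j+s_j\rangle\ge\langle\ell_j,a_j\rangle\ge\langle v,x^j-x^*\rangle.$$

The test gives $\|u\|\le\|r_j\|$, and Lemma 3.1 gives $\|x^j-x^*\|\le\|a_j\|/\nu\le GD$. Inserting these bounds in (18) proves (17). □

The two lemmas work against each other. While $r_k$ is nearly constant, (7) drives $V_k$ below zero, and (17) then forbids further changes. Thus, many changes are possible only if $r_k$ turns many times, and (15) limits the number of turns.

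**Lemma 3.5.** Let $\tau_k\equiv\tau>0$, let Condition R hold, and let $0<\eta\le D$. The number of change indices $j\ge2$ with

$$\eta\le\delta_j<2\eta,\qquad\sigma_j\ge10GD/\eta\tag{19}$$

is at most $C(D/\eta)\log(6D/\eta)$, where $C$ depends only on $\tau$ and $M$.

**Proof.** Put $\rho=1/(1+\tau)$. Since $\{\delta_k\}$ and $\{\sigma_k\}$ are monotone, the indices in question are consecutive among all change indices. They are finite in number by (10). To each pair $i<j$ of neighbors among them, attach

$$m=j-i,\qquad\Lambda=\delta_i^2-\delta_{j+1}^2.$$

Each difference $\delta_k^2-\delta_{k+1}^2$ contributes to at most two of the numbers $\Lambda$. Summing over the pairs and using (10), we have

$$\sum m\le D^2/\eta^2,\qquad\sum\Lambda\le8\eta^2,\qquad\sum\|q_i\|^2\le D^2/(1-\rho^2).\tag{20}$$

Call a pair *good* if

$$\big(\sqrt m+\|q_i\|/\eta\big)\sqrt\Lambda\le c\eta,\qquad c=\sqrt{1-\rho^2}/(100M).\tag{21}$$

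By (20) and the Cauchy–Schwarz inequality, the left-hand sides of (21) have sum at most $2\sqrt8\,D/\sqrt{1-\rho^2}$. Hence, at most $CD/\eta$ pairs are not good.

Consider a good pair. By Lemma 3.3,

$$\|r_k-r_j\|\le7\sqrt{2m\Lambda}\le10\sqrt{m\Lambda},\qquad i\le k\le j.$$

By (14), $(1-\rho^2)\|d_j\|^2\le\Lambda$. Thus, (21) implies that

$$\|r_k-r_j\|\le0.1\eta,\qquad\|q_i\|\,\|r_j-r_i\|\le0.1m\eta^2,\qquad M\|d_j\|\le0.01\eta.$$

In particular, $\|r_j\|\ge0.99\eta$, and $\langle r_k,r_j\rangle\ge0.8\eta^2$ for $i\le k\le j$. Equation (7) gives

$$q_j=\rho q_i-\sum_{k=i+1}^jr_k.$$

Taking the inner product with $r_j$, we get

$$V_j\le\rho V_i+0.1m\eta^2-0.8m\eta^2\le\rho V_i-0.7\eta^2.$$

On the other hand, (17) and (19) give $V_j\ge-2\eta(0.01\eta+0.1\eta)=-0.22\eta^2$. Every good pair therefore satisfies

$$V_j\le\rho V_i\qquad\text{and}\qquad\rho V_i\ge\eta^2/3.\tag{22}$$

Suppose that $t$ good pairs occur in succession, beginning at the index $i_0$. Apply the first inequality of (22) to the first $t-1$ pairs and the second inequality to the last pair. This gives

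$$\eta^2/3\le\rho^tV_{i_0}\le2\rho^tD\eta,$$

so $t\le\log(6D/\eta)/\log(1+\tau)$. There are at most $1+CD/\eta$ maximal runs of good pairs, and the lemma follows. □

**Theorem 3.1.** Let Assumptions A1–A2 hold, and let Strategy S1 or S2 be used with $\tau_k\equiv\tau>0$. Suppose that

$$\|B(y^0-y^*)\|^2+\|\lambda^0-\lambda^*\|^2\le\Delta^2\tag{23}$$

for some $w^*\in\mathscr W^*$, and that $L=\Delta/\epsilon\ge2$. Then:

(a) $N(\epsilon)+\log K(\epsilon)\le CL^2$.

(b) Under Condition R, $N(\epsilon)+\log K(\epsilon)\le CL\log L$.

The constant $C$ depends only on $\tau$, $\beta_1$, $M$ and, in (b), on $G$.

**Proof.** We have $D\le\max\{\beta_1,1/\beta_1\}\Delta$. Put $\eta_0=\epsilon/(2M)$. By (9), each change index $j<K(\epsilon)$ satisfies $\delta_j\ge\eta_0$. Hence, (10) gives

$$N(\epsilon)\le1+D^2/\eta_0^2\le CL^2.$$

Now assume Condition R. Each change multiplies $\sigma_j$ by $1+\tau$, so at most $C\log L$ change indices have $\sigma_j<10GD/\eta_0$. Every other change index with $2\le j<K(\epsilon)$ satisfies (19) for some $\eta=2^t\eta_0\le D$, where $t\ge0$ is an integer. Summing the bound of Lemma 3.5 over $t$ gives $N(\epsilon)\le CL\log L$.

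In both cases, $\sigma_k\le\bar\sigma:=\sigma_1(1+\tau)^{N(\epsilon)}$ for $k<K(\epsilon)$. It follows from (8) and (10) that

$$K(\epsilon)\le2+M^2\max\{1,\bar\sigma^2\}D^2/\epsilon^2.\tag{24}$$

Taking logarithms completes the proof. □

**Remark 3.1.** Under (2), we may use $\bar\sigma=\sigma_1\prod_k(1+\tau_k)$ in (24). This is the bound $O(\epsilon^{-2})$ quoted in Section 1.

## 4. Convergence

We now allow arbitrary factors $\tau_k\ge0$, even unbounded ones.

**Theorem 4.1.** Let Assumptions A1–A2 hold, and let Strategy S1 or S2 be used with any nonnegative sequence $\{\tau_k\}$. Then

$$\liminf_{k\to\infty}\|e(w^k)\|=0,\tag{25}$$

so the method stops for every $\epsilon>0$. If $\mathscr W^*$ is also bounded, there is $\bar w\in\mathscr W^*$ such that

$$(Ax^k,By^k)\to(A\bar x,B\bar y)\quad\text{under S1},\qquad\lambda^k\to\bar\lambda\quad\text{under S2}.$$

**Proof.** By (10), $\delta_k\to0$. If there are finitely many change indices, (25) follows from (8). Otherwise, it follows from (9).

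Assume that $\mathscr W^*$ is bounded, and take a subsequence along which $e_j:=e(w^j)\to0$. We first show that this subsequence is bounded. Results of this type are standard (Ref. 16), and we give a direct argument.

Put $\hat w^j=w^j-e_j\in\mathscr W$. The projection inequality reads

$$\langle Q(w^j)-e_j,\ \hat w^j-w\rangle\le0,\qquad\forall w\in\mathscr W.$$

Let $w$ lie in the relative interior of $\mathscr W$. Since $e_j\in\mathscr W-\mathscr W$, we have $w+e_j\in\mathscr W$ for large $j$. The monotonicity of $Q$ at $w^j$ and $w+e_j$ then gives

$$\langle Q(w+e_j)-e_j,\ \hat w^j-w\rangle\le0.$$

Suppose that, along a further subsequence, $\|\hat w^j\|\to\infty$ and $\hat w^j/\|\hat w^j\|\to v$. Then $v$ is a unit recession direction of $\mathscr W$, and $\langle Q(w),v\rangle\le0$. By continuity, this inequality holds for all $w\in\mathscr W$. For $w^*\in\mathscr W^*$ and $t\ge0$, we obtain

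$$\langle Q(w),\ w-(w^*+tv)\rangle\ge0,\qquad\forall w\in\mathscr W.$$

Minty's lemma (Ref. 17) states that, for continuous monotone $Q$, a point $w'\in\mathscr W$ solves (1) if and only if $\langle Q(w),w-w'\rangle\ge0$ for all $w\in\mathscr W$. Thus, $\mathscr W^*$ contains a ray, which is a contradiction.

Hence, a subsequence of $\{w^k\}$ converges to a zero $\bar w$ of $e$. Take $w^*=\bar w$ in Lemma 3.1. Since $\sigma_k\ge\sigma_1$, the nonincreasing sequence $E_k$ tends to zero along this subsequence. Therefore, $s_k\to0$. Together with $r_k\to0$, this proves both assertions. □

**Remark 4.1.** If $\mathscr W^*$ is bounded and $A$ and $B$ have full column rank, then $(x^k,y^k)\to(\bar x,\bar y)$ under S1. Example 5.1 below shows that the multipliers may nevertheless be unbounded, and that the lower limit in (25) cannot be replaced by a limit.

**Remark 4.2.** Theorems 3.1 and 4.1 remain true if the test is applied at only some iterations. They also remain true if $\|e_x(w^k)\|$ in the tests is replaced by the dual residual $\beta_k\|A^TB(y^k-y^{k-1})\|$ of Ref. 4. Indeed, by (5), the modified test of S1 implies the original one. From the test of S2, we used only that $\|e_\lambda(w^j)\|\le\|A\|\,\|r_j\|$.

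## 5. Worst-Case Examples

Our examples are direct sums of three blocks. Each block has the constraint $x+y=0$, constant operators $f$ and $g$, polyhedral sets, and the unique solution $w^*=0$. Their direct sums are therefore linear programs. The blocks interact only through the common penalty. The formulas below follow by solving (3)–(4) explicitly.

**Block I.** For $0<\theta\le\pi/4$, let

$$\mathscr X=\operatorname{span}\{(\cos\theta,\sin\theta)\},\qquad\mathscr Y=\mathscr R\times\{0\},\qquad f=g=0.$$

If $y^0=(y_0,0)$ and $\lambda^0=(0,\lambda_0)$, then $y^k=(y_k,0)$ and $\lambda^k=(0,\lambda_k)$, where

$$\beta_ky_k+\mathrm i\lambda_k=\cos\theta\,\exp(\mathrm i\theta)\,(\beta_ky_{k-1}+\mathrm i\lambda_{k-1}).\tag{26}$$

Equivalently,

$$y_{k-1}=y_k+(\lambda_k/\beta_k)\tan\theta,\qquad\lambda_{k-1}=\lambda_k-\beta_ky_k\tan\theta.\tag{27}$$

The errors are

$$\|e_x\|=|\lambda_k|\sin\theta,\qquad\|e_\lambda\|=|y_k|\tan\theta.\tag{28}$$

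For a fixed penalty, this spiral is well known (Ref. 18). It is combined with a scalar block in Ref. 19 to obtain polynomial lower bounds.

**Block II$(\kappa,H)$.** For $\kappa,H>0$, let $\mathscr X=[0,\infty)$, $\mathscr Y=\mathscr R$, $f=\kappa$, $g=0$, $y^0=-H$, $\lambda^0=0$. Then

$$x^k=\max\Big\{0,\ H-\kappa\sum_{i=1}^k1/\beta_i\Big\},\qquad e_x=\min\{\kappa,x^k\},\qquad e_\lambda=0.$$

**Block III$(\kappa,H)$.** For $\kappa,H>0$, let $\mathscr X=\{0\}$, $\mathscr Y=(-\infty,\kappa]$, $f=g=0$, $y^0=0$, $\lambda^0=H$. Then

$$\lambda^k=\max\Big\{0,\ H-\kappa\sum_{i=1}^k\beta_i\Big\},\qquad e_x=0,\qquad e_\lambda=\min\{\kappa,\lambda^{k-1}/\beta_k\}.$$

Block II exhibits the stalling mentioned in Section 1. If a prescribed sequence has $\kappa\sum_k1/\beta_k<H$, then the error stays away from zero.

To treat both strategies together, we write the test as

$$\text{left error}<\mu\cdot\text{right error}.$$

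Thus, the left error is $\|e_x\|$ under S1 and $\|e_\lambda\|$ under S2. In Block I, put

$$z_k=y_k+\mathrm i\lambda_k/\beta_k\quad\text{under S1},\qquad z_k=\lambda_k-\mathrm i\beta_ky_k\quad\text{under S2}.$$

The penalty enters only the imaginary part of $z_k$. Hence, a change made when $z_k$ is real does not disturb the spiral.

Let $\theta=\pi/T$ for an integer $T\ge4$, and suppose that $z_J=1$. As long as the changes from index $J$ onward occur only at indices in $J+T\mathbb Z$, equation (26) gives $z_{J+t}=\cos^t\theta\,\exp(\mathrm it\theta)$. By (28), the errors of Block I at $k=J+t$ then satisfy

$$\text{left}=0,\qquad\text{right}\ge\cos^t\theta\,\sin\theta,\qquad\text{if }T\mid t,\tag{29}$$

$$\text{left}\ge(\sigma_k\sin\theta\cos\theta)\cdot\text{right},\qquad\text{if }T\nmid t.\tag{30}$$

**Example 5.1.** Take Block I alone with $T=8$, $z_0=1$, and $\beta_1=1$. Use the values $\tau=1$ and $\mu=0.1$ of Ref. 3, without freezing the penalty. Since $\sin\theta\cos\theta>0.35$, relations (29)–(30) show by induction that the change indices are exactly the positive multiples of 8. At $k=8i+4$, the quantity $|\lambda_k|$ under S1, or $|y_k|$ under S2, equals $2^i\cos^{8i+4}(\pi/8)$. Because $2\cos^8(\pi/8)>1.06$, we have

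$$\liminf_k\|e(w^k)\|=0,\qquad\limsup_k\|e(w^k)\|=\infty.$$

Thus, the penalty changes once in every half-turn of the spiral. For small $\theta$, the spiral makes about $1/\theta$ half-turns before it decays. This is enough to stall another block for exponentially long.

**Theorem 5.1.** Fix $\tau_k\equiv\tau>0$, $\mu\in(0,1)$, $\beta_1>0$, and either Strategy S1 or S2. There is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a linear program with $A=B=I_4$ and a unique solution $w^*$, and a start satisfying (23) with $\Delta=1$, such that

$$N(\epsilon)\ge c/\epsilon,\qquad K(\epsilon)\ge\exp(c/\epsilon).$$

**Proof.** The constants below depend only on $\tau,\mu,\beta_1$. Let $T$ be a large integer, and put

$$\theta=\pi/T,\qquad\rho=1/(1+\tau),\qquad\xi=\tfrac12\mu\exp(-\pi^2)\sin\theta.$$

Let $J$ be the least positive integer with $\sigma_1\rho^{-J}\ge T$. We arrange that the first $J$ tests succeed, so that

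$$\sigma_k=\sigma_1\rho^{1-k}\quad(1\le k\le J+1),\qquad\sum_{k=1}^{J+1}(\beta_k+1/\beta_k)\le CT.\tag{31}$$

With these penalties, define the start of Block I by running (27) backward from $z_J=1$. A backward step multiplies $\max\{|y_k|,|\lambda_k|\}$ by at most $1+(\beta_k+1/\beta_k)\tan\theta$. Hence, by (31),

$$\max\{|y_k|,|\lambda_k|\}\le C_1,\qquad0\le k\le J.$$

Put $\kappa=(C_1+1)\tan\theta/\mu$, and add two scalar blocks as follows.

| Strategy | Starting block | Slow block |
|---|---|---|
| S1 | III$\big(\kappa,\ \kappa\sum_{k=1}^{J}\beta_k\big)$ | II$(\xi,1)$ |
| S2 | II$\big(\kappa,\ \kappa\sum_{k=1}^{J+1}1/\beta_k\big)$ | III$(\xi,1)$ |

By (31), the whole start $(y^0,\lambda^0)$ has norm at most a constant $C_2$. The starting block has only a right error. With the penalties (31), this error equals $\kappa$ for $k\le J$ and vanishes for $k>J$. The slow block has only a left error, which is at most $\xi$.

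For $k\le J$, the total left error is at most $C_1\tan\theta+\xi<\mu\kappa$. By induction, the first $J$ tests do succeed.

Now let $k=J+t$ with $t\ge1$. The right error comes from Block I alone, and

$$\sigma_k\sin\theta\cos\theta\ge T\sin\theta\cos\theta\ge1.$$

By induction and (30), the test fails whenever $T\nmid t$. If $T\mid t$ and $t\le T^2$, then $\cos^t\theta\ge\exp(-t\theta^2)\ge\exp(-\pi^2)$. By (29) and the choice of $\xi$, the test then succeeds. Consequently,

$$\sigma_k\ge T\rho^{-i},\qquad\text{for }k>J+iT,\quad0\le i\le T.$$

It follows that

$$\sum_{1\le k\le\rho^{-T}}\frac1{\sigma_k}\le\frac1{\sigma_1(1-\rho)}+\frac1{1-\rho}+1.$$

For large $T$, the product of $\xi$ and the right-hand side is at most $1/2$. The error of the slow block therefore equals $\xi$ for all $k\le\rho^{-T}$. Also, $J+T^2\le\rho^{-T}$ for large $T$, so at least $T$ changes occur in this range.

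Finally, divide the start and the data $\kappa,\xi$ by $C_2$. This divides all iterates and errors by $C_2$ and leaves the tests unchanged. Choose the largest $T$ with $\xi/C_2\ge\epsilon$. Then $T$ is of order $1/\epsilon$, and we have $N(\epsilon)\ge T$ and $K(\epsilon)>\rho^{-T}$. □

The last result shows that the rank assumption in Condition R cannot be removed, and that Theorem 3.1(a) is sharp.

**Theorem 5.2.** Fix $\tau_k\equiv\tau>0$, $\mu\in(0,1)$, and $\beta_1>0$, and use Strategy S1. There is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a linear program with $A=(I_3,0)\in\mathscr R^{3\times4}$, $B=I_3$, and a unique solution $w^*$, and a start satisfying (23) with $\Delta=1$, such that

$$N(\epsilon)\ge c/\epsilon^2,\qquad K(\epsilon)\ge\exp(c/\epsilon^2).$$

**Proof.** In Block I, give $x$ a third coordinate that does not enter the constraint, and take

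$$\mathscr X=\operatorname{span}\{(\alpha\cos\theta,\ \alpha\sin\theta,\ \sqrt{1-\alpha^2})\},\qquad0<\alpha<1.$$

The set $A\mathscr X$ is unchanged, and so are (26)–(27) and $e_\lambda$. However, we now have $\|e_x\|=\alpha|\lambda_k|\sin\theta$.

Start from $(y_0,\lambda_0)=(1,0)$, and add Block II$(\xi,1)$ with $\xi=(\mu/8)\tan\theta$. After a reordering of the coordinates of $x$, the matrices are as stated. Put

$$\rho=1/(1+\tau),\qquad T=\lfloor(1-\rho)/(2\tan^2\theta)\rfloor.$$

Let $k\le T$, and suppose that all tests before index $k$ have succeeded. By (26), $|y_i|\le1$ for all $i$. Then (27) gives

$$|\lambda_i|/\beta_i\le\tan\theta/(1-\rho)\quad(i\le k),\qquad y_k\ge1-k\tan^2\theta/(1-\rho)\ge1/2.$$

Choose $\alpha$ so small that $\alpha\beta_1\rho^{-T}\tan\theta/(1-\rho)\le\xi$. Then

$$\|e_x(w^k)\|\le2\xi<(\mu/2)\tan\theta\le\mu\|e_\lambda(w^k)\|.$$

Hence, the first $T$ tests succeed, and

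$$\sum_{1\le k\le\rho^{-T}}\frac1{\beta_k}\le\frac1{\beta_1(1-\rho)}+\frac1{\beta_1}.$$

For small $\theta$, the error of Block II therefore equals $\xi$ for all $k\le\rho^{-T}$, and $T\le\rho^{-T}$. Divide the start and $\xi$ by $\sqrt2$, and choose $\theta$ with $\xi/\sqrt2=\epsilon$. Then $T$ is of order $\epsilon^{-2}$, and the theorem follows. □

## 6. Conclusions

With unit relaxation factor and exact subproblem solutions, the one-sided strategies of Ref. 3 terminate without any safeguard. When the solution set is bounded, Strategy S1 also retains the convergence of $(Ax^k,By^k)$, and Strategy S2 that of $\lambda^k$. Without the safeguard, however, the remaining variables can be unbounded, and the iteration count is no longer polynomial. For a constant adjustment factor, the worst case is $\exp(\epsilon^{-1+o(1)})$ under Condition R, and $\exp(\Theta(\epsilon^{-2}))$ for Strategy S1 in general.

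A factor $\log(1/\epsilon)$ remains between the exponents in Theorems 3.1(b) and 5.1, and we have not determined whether it is necessary. The examples use specially tuned data and do not describe typical behavior. Strategy S3 and relaxation factors other than 1 are not covered.
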